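# Identification of Switched FIR Systems: Persistently Exciting Inputs of Period Θ(n log S)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear finite impulse response (FIR) system with $n$ coefficients can be identified with an input of period $n$. This paper determines, up to an absolute constant, the period needed for a noise-free system that switches among $S$ such subsystems according to a hidden sequence. We assume that the subsystems are distinct, that no sample is fitted by two of them, and that each is active at every phase of the input. The persistence of excitation (PE) condition of Mu, Chen, Cheng and Bai requires a period larger than $(n-1)S$. We prove that almost every input of period at least $9n\log_2(3S)$ is PE for all such systems and switching sequences simultaneously. For $n\ge2$, no input of period at most $(n-1)\lfloor\log_2(2S)\rfloor$ distinguishes all systems. The two bounds agree asymptotically when the numbers of input channels and subsystems grow. A logarithmic PE condition is also given for subsystems that are active at only some of the phases.

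**Keywords:** Switched linear systems, persistence of excitation, periodic inputs, input design.

## 1 Introduction

For a linear system, PE is a requirement on the richness of the input. It says how many spectral lines, or how long a period, the input must have, and it can be met before the system is known [12]. For a switched linear (SL) system with hidden switching, PE conditions are usually imposed on the regressors and compared by the number of samples they need. This leaves open how rich the input signal must be. We answer that question for periodic inputs and FIR subsystems.

### 1.1 Problem Statement

Consider the noise-free SL system

$$
y_k=x_k^T\theta^*_{\zeta_k^*},\qquad x_k=(u_k^T,u_{k-1}^T,\dots,u_{k-q+1}^T)^T,\qquad k=1,\dots,N. \tag{1}
$$

The input $u_k\in\mathbb R^m$ enters with $q$ lags, so each parameter vector $\theta_1^*,\dots,\theta_S^*$ has $n=mq$ entries. The main case is a single input, where $q=n$. The switching sequence $\zeta_k^*\in\{1,\dots,S\}$ is unknown. It has no prescribed dwell time and may depend on the input. Parameters and switching are estimated from

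$$
\min_{\theta_1,\dots,\theta_S,\ \zeta_1,\dots,\zeta_N}\ \sum_{k=1}^N\big(y_k-x_k^T\theta_{\zeta_k}\big)^2. \tag{2}
$$

The input has period $M$, that is, $u_{k+M}=u_k$ for all integers $k$. Thus $x_k$ depends only on the *phase* $k \bmod M$. We ask how small $M$ can be if one input is to make the solution of (2) unique for all systems.

### 1.2 Existing results

The relevant work falls into four groups.

1. *Algebraic and sparse approaches.* Vidal and coauthors [16, 17] require a rank condition on the degree-$S$ monomials of the data. Bako [1] requires enough samples of each subsystem relative to a genericity index of the regressors.

2. *Partition approach.* Mu, Chen, Cheng and Bai [14] order the subsystems and require that every partition of the regressors of the $s$-th one into $S-s+1$ parts have a part that spans $\mathbb R^n$. They expect this condition to be close to tight. Their paper is our starting point.

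3. *Observed or constrained switching.* Petreczky and Bako [15] study PE when the switching signal is available. The condition in [18] uses a constrained switching mechanism.

4. *Point sets from projections.* The outputs at one phase form a projection of the parameter set. Any $(n-1)S+1$ directions in general position determine every set of $S$ points [3, 7]. In the plane, Matoušek, Přívětivý and Škovroň [13] reduce this to $O(\log S\log\log S)$ generic directions. A lower bound of order $(n-1)\log S$ is given in [3, 13], and the question is studied further by Lester and Sørensen [11].

In the fourth group the directions are chosen freely. One can place $K$ free regressors in an input by concatenating their windows, at the cost of a period $qK$. For a single input, that method cannot give a period below order $n^2\log S$, even with an optimal set of directions.

### 1.3 Contributions

We show that the overlap of successive regressors costs only a constant factor, although a single input of period $M$ has only $M$ free parameters in place of $nM$. Assume that the subsystems are distinct and that no sample is fitted by two of them. The following then hold for almost every periodic input, with one null set for all systems and switching sequences.

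- The data are PE if the subsystems can be ordered so that the $r$-th is active at $10n\log_2(6r)$ or more phases (Theorem 1). The corresponding number in [14] is $(n-1)r+1$.
- If every subsystem is active at every phase, a period of $9n\log_2(3S)$ suffices. This order is optimal in both $n\ge 2$ and $S$ (Theorem 2).

The case $q=1$ is that of free regressors, for which we claim no novelty. The lower bound adapts the known cube construction [3, 13].

The proof of the upper bound uses several existing ideas. Specializing generic directions and bounding a logarithmic density come from [13]. Our specialized input produces the evaluation points of a folded Reed–Solomon code [5], and we count zeros of a determinant in the manner of [4]. The comparison of minimum-weight monomial bases is an elementary use of the state polytope [2]. Lemma 3 combines a coefficient-matrix rank bound [10] with the entropy argument behind Han's inequality [6].

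Section 2 gives the PE condition and compares it with earlier ones. Section 3 proves the inequality on which it rests, and Section 4 concludes. All logarithms and entropies are to base 2.

## 2 Persistence of Excitation

We use the notion of PE introduced in [14].

**Definition 1.** The data generated by (1) are PE if the solution of (2) is unique up to a permutation of the subsystem labels.

Classical PE of every subsystem is not enough, however long the record is.

**Example 1.** Let $m=1$, $n=2$, and let the input alternate between $1$ and $0$. The regressors are $(1,0)^T$ and $(0,1)^T$. Let the subsystems $(0,0)^T$ and $(1,1)^T$ both be active at both phases. Each is then PE in the classical sense. However, the pair $(1,0)^T,(0,1)^T$ also produces the outputs $0$ and $1$ at each phase, so it fits every sample.

### 2.1 A New PE Condition

Call an input of period $M$ *generic* if the $mM$ numbers in one period are algebraically independent over $\mathbb Q$. Almost every input of period $M$ is generic. Let $M_s$ be the number of distinct phases at which subsystem $s$ is active, and write $M_{(1)}\le\dots\le M_{(S)}$ for these numbers in increasing order.

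**Assumption 1.**

1) The vectors $\theta_1^*,\dots,\theta_S^*$ are distinct.

2) $x_k^T(\theta^*_{\zeta_k^*}-\theta_s^*)\ne0$ for all $k\le N$ and all $s\ne\zeta_k^*$.

3) $M_{(r)}\ge10n\log(6r)$ for $r=1,\dots,S$.

For a finite nonempty set $P\subset\mathbb R^n$, define the number of *collisions* at phase $i$ by

$$
\delta_i(P)=|P|-\big|\{x_i^T\theta:\theta\in P\}\big|.
$$

The main technical result, proved in Section 3, bounds the total number of collisions. The set $P$ may depend on the input.

**Lemma 1.** *Let the input be generic. Let $w\ge1$ be an integer with $L=\lfloor M/(w+q-1)\rfloor\ge1$, and put*

$$
C=\frac ML\Big(4+\frac{n-1}{w}\Big). \tag{3}
$$

*Then every finite nonempty $P\subset\mathbb R^n$ satisfies*

$$
\sum_{i=1}^M\delta_i(P)\le\frac C2\,|P|\log|P|. \tag{4}
$$

**Theorem 1.** *Let the input be generic, and let parts 1) and 2) of Assumption 1 hold. Suppose that, for some $w$ as in Lemma 1,*

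$$
\sum_{s\in T}M_s>C\,|T|\log(2|T|)\quad\text{for every nonempty }T\subset\{1,\dots,S\}. \tag{5}
$$

*Then the data are PE. Part 3) of Assumption 1 implies (5).*

*Proof.* Take any solution of (2). It fits every sample exactly. Let $T$ be the set of $s$ for which $\theta_s^*$ is not among the estimates $\theta_1,\dots,\theta_S$, and suppose that $r=|T|\ge1$. Let $\Theta'$ be the set of estimates that are not true parameter vectors. Since $S-r$ distinct true vectors occur among the estimates, $|\Theta'|\le r$. Hence

$$
P=\{\theta_s^*:s\in T\}\cup\Theta'
$$

has at most $2r$ elements.

Suppose that $s\in T$ is active at phase $i$. Some estimate $\theta$ satisfies $x_i^T\theta=x_i^T\theta_s^*$. It differs from $\theta_s^*$ because $s\in T$, and from the other true vectors by part 2). Thus $\theta\in\Theta'$.

Deleting from $P$ all the true vectors active at phase $i$ therefore leaves the set of values $x_i^TP$ unchanged. So $\delta_i(P)$ is at least the number of these vectors. Summing over $i$ and applying Lemma 1 gives

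$$
\sum_{s\in T}M_s\le\sum_{i=1}^M\delta_i(P)\le Cr\log(2r),
$$

contrary to (5). Hence the estimates are a permutation of the true vectors, and part 2) determines the switching sequence.

Now assume part 3), and take $w=\lceil n/2\rceil$. Then

$$
w+q-1<\frac{3n}2,\qquad 4+\frac{n-1}w<6. \tag{6}
$$

Since $M\ge10n\log6>25n$, we have $L\ge16$. Therefore $M/L<\frac{17}{16}\cdot\frac{3n}2$ and $C<10n$. For $|T|=r$, the inequality $r!\ge(r/e)^r$ gives

$$
\sum_{s\in T}M_s\ge10n\log(6^rr!)\ge10nr\log(6r/e)>Cr\log(2r).\qquad\square
$$

Some comments on the hypotheses are in order.

- Parts 1) and 2) are the elementary necessary conditions of [14], with part 2) restricted to the active subsystem. If part 2) fails, a sample can be relabelled without changing the fit.

- Part 3) counts phases only. Different subsystems may use the same phases, in any order and with any number of repetitions.

- A condition of this form cannot cover autoregressive terms. Take $x_k=(y_{k-1},u_k,u_{k-1})^T$, let subsystem 2 be $y_k=u_k$, and let subsystem 1 be active only immediately after subsystem 2. Both can be active at every phase. Yet $y_{k-1}=u_{k-1}$ at all samples of subsystem 1, so $\theta_1^*$ is not determined, whatever the input.

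### 2.2 Comparison with Existing PE Conditions

**Lemma 2.** *For an input of period $M$, the partition condition of [14] requires $M\ge(n-1)S+1$. The rank condition of [16, 17] requires $M\ge\binom{n+S-1}{S}$.*

*Proof.* If $M\le(n-1)S$, divide the phases into $S$ groups of at most $n-1$ phases. This partitions the regressors of any subsystem into $S$ parts, none of which spans $\mathbb R^n$.

The rank condition says that $\prod_s(y-x^T\theta_s^*)$ is, up to a factor, the only form of degree $S$ vanishing on the data. If $M<\binom{n+S-1}{S}$, some nonzero form of degree $S$ in $x$ alone also vanishes on the data. $\square$

**Theorem 2.**

*a) Let the input be generic, with*

$$
M\ge(w+q-1)\Big(\Big\lfloor\Big(4+\frac{n-1}w\Big)\log(2S)\Big\rfloor+1\Big) \tag{7}
$$

*for some integer $w\ge1$. If parts 1) and 2) of Assumption 1 hold and every subsystem is active at every phase, then the data are PE. Each of the following implies (7) for a suitable $w$:*

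$$
M\ge9n\log(3S),\qquad\qquad M\ge\Big(1+\frac{16}{\sqrt m}\Big)n\log(2S). \tag{8}
$$

*b) Let $n\ge2$ and $M\le(n-1)\lfloor\log(2S)\rfloor$. For every input of period $M$, there are two different sets of $S$ distinct parameter vectors that generate the same data, with every subsystem active at every phase. If the input is generic, the example can be chosen to satisfy part 2) of Assumption 1.*

*Proof.* a) By (7), $L>(4+(n-1)/w)\log(2S)$. Hence $M>C\log(2S)$. Since $M_s=M$ for all $s$, condition (5) holds.

For $w=\lceil n/2\rceil$, (6) bounds the right side of (7) by

$$
\tfrac{3n}2\big(6\log(2S)+1\big)<9n\log(3S).
$$

For $w=\lceil n/\sqrt m\rceil\le 2n/\sqrt m$, the right side of (7) is at most

$$
(w+q)\Big(5+\frac nw\Big)\log(2S)=\Big(n+5w+5q+\frac{nq}w\Big)\log(2S)\le\Big(1+\frac{16}{\sqrt m}\Big)n\log(2S).
$$

b) Divide the phases into $d=\lceil M/(n-1)\rceil$ groups of at most $n-1$ phases. Then $2^{d-1}\le S$. For each group $g$, choose $v_g\ne0$ orthogonal to its regressors. Scale these vectors generically, so that the sums $v(I)=\sum_{g\in I}v_g$, $I\subset\{1,\dots,d\}$, are distinct.

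Let the first system contain the $v(I)$ with $|I|$ even, and the second those with $|I|$ odd. Complete both with the same $S-2^{d-1}$ generically chosen vectors. Run each subsystem of the first system for one period. At a phase in group $g$, the map $I\mapsto I\triangle\{g\}$ is an output-preserving bijection between even and odd sets. Hence the second system generates the same data, with each of its subsystems active at each phase.

Now let the input be generic. All regressors are then nonzero, so the added vectors can be chosen to cause no violation of part 2). This settles the case $d=1$.

If $d\ge2$, then $M\ge n$, and any $n$ regressors at distinct phases are independent. Indeed, their determinant is an integer polynomial in the input samples, so it suffices to find one complex input where it is nonzero. Let $\omega$ be a primitive $M$-th root of unity, and give channel $c$ the signal $\sum_{r=(c-1)q}^{cq-1}\omega^{rk}$. Then $x_k$ is a fixed invertible linear image of $(1,\omega^k,\dots,\omega^{(n-1)k})^T$. The determinant is therefore a nonzero multiple of a nonzero Vandermonde determinant.

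We can thus choose $v_g$ orthogonal to no regressor outside group $g$. Two distinct even sets differ in at least two groups. At any phase, at least one of these groups contributes a nonzero term to the difference of the outputs. Generic scaling of the $v_g$ makes all such differences nonzero, which is part 2). $\square$

Thus the required period has order $n\log(2S)$, uniformly in $n\ge2$, $S$ and $m$. By the second bound in (8), it is $(1+o(1))\,n\log S$ when both $m$ and $S$ tend to infinity.

Table 1 evaluates the bounds for one input and $n=10$. The condition of [14] gives the shorter period for small $S$, and the two cross near $S=64$.

| $S$ | Necessary, Theorem 2b) | Sufficient, (7) with $w=5$ | Required by [14] | Required by [16, 17] |
|---|---|---|---|---|
| $10$ | 37 | 364 | 91 | 92378 |
| $10^2$ | 64 | 630 | 901 | $\approx4.3\times10^{12}$ |
| $10^3$ | 91 | 896 | 9001 | $\approx2.9\times10^{21}$ |
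| $10^4$ | 127 | 1162 | 90001 | $\approx2.8\times10^{30}$ |

*Table 1. Input periods for $m=1$ and $n=10$.*

## 3 Proof of the Collision Inequality

We first prove a rank bound for polynomials. We use it to establish a collision inequality over a field of characteristic two, and then transfer that inequality to generic real inputs.

### 3.1 A rank bound

**Lemma 3.** *Let $B$ be a finite set, and let $s^{(0)},\dots,s^{(d)}$ be disjoint copies of the variables $(s_b)_{b\in B}$. Let*

$$
F=\sum_{i=1}^p\prod_{r=0}^dg_{i,r}(s^{(r)})
$$

*be nonzero, where the $g_{i,r}$ are polynomials over any field. Suppose that, for each $b\in B$, $F$ vanishes under the identification $s_b^{(0)}=\dots=s_b^{(d)}$. Then $|B|\le2\log p$.*

*Proof.* Represent a monomial by its exponent matrix, with rows indexed by $B$ and columns by $0,\dots,d$. Let $\sigma$ be the lexicographically largest vector of row sums among the monomials of $F$. Let $Z$ be the set of monomials of $F$ with row sums $\sigma$.

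When the copies of $s_b$ are identified, each monomial must cancel. Hence:

$(*)$ For every $A\in Z$ and $b\in B$, some other element of $Z$ differs from $A$ only in row $b$.

For $\Lambda\subset\{0,\dots,d\}$, let $\sigma_\Lambda(A)$ be the vector of row sums of $A$ over the columns in $\Lambda$. Arrange the coefficients of $F$ in a matrix, indexed on one side by monomials in the copies belonging to $\Lambda$ and on the other by monomials in the remaining copies. This matrix has rank at most $p$.

For each $v\in\sigma_\Lambda(Z)$, choose $A^v\in Z$ with $\sigma_\Lambda(A^v)=v$. The monomial that takes its $\Lambda$-columns from $A^v$ and its other columns from $A^{v'}$ has row sums $\sigma+v-v'$. Its coefficient is zero if $v>v'$ lexicographically, and nonzero if $v=v'$. This gives a nonsingular triangular submatrix, so $|\sigma_\Lambda(Z)|\le p$.

Let $A$ be uniform on $Z$. By the chain rule, and since conditioning reduces entropy,

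$$
\log p\ge H(\sigma_\Lambda(A))\ge\sum_{b\in B}H\big(\sigma_\Lambda(A)_b\mid\text{all rows of }A\text{ other than }b\big). \tag{9}
$$

Given the other rows, row $b$ is uniform on a set with at least two elements, by $(*)$. This distribution is the average of the uniform distributions on the two-element subsets of that set. By concavity, the $b$-th term of (9) is at least the probability that such a random pair of rows has different sums over $\Lambda$.

Now choose $\Lambda$ uniformly at random. Two distinct rows have different sums over $\Lambda$ with probability at least $1/2$, as one sees by toggling a column where they differ. Averaging (9) gives $\log p\ge|B|/2$. $\square$

### 3.2 Collisions in characteristic two

Let $\mathbb K=\mathbb F_2(\gamma,t_1,\dots,t_L)$, where $\gamma,t_1,\dots,t_L$ are indeterminates.

**Lemma 4.** *Let $P\subset\mathbb K[z]$ be a set of $p\ge1$ polynomials of degree less than $n$. Put $\delta_{b,h}=p-|\{f(\gamma^ht_b):f\in P\}|$. Then*

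$$
\sum_{h=0}^{w-1}\sum_{b=1}^L\delta_{b,h}\le\Big(\frac{n-1}2+2w\Big)p\log p. \tag{10}
$$

The essential point is that the term in $n$ is not multiplied by $w$.

*Proof.* After multiplying by a common denominator, we may assume $P\subset\mathbb F_2[\gamma,t,z]$.

*Step 1: short bases.* A *letter* is a monomial $\gamma^\ell t^az^j$, $a\in\mathbb N^L$, that occurs in some member of $P$. Its coefficient defines a function $P\to\mathbb F_2$, and these functions separate the members of $P$. A *word* is a finite, possibly empty, sequence of letters. It defines the product of their functions. A *basis* is a list of $p$ words whose $p\times p$ matrix of values on $P$ is nonsingular.

We claim that some basis has total length at most $\frac p2\log p$. It suffices to find $p$ polynomials in the letter functions that have a nonsingular matrix of values and whose degrees sum to at most this bound. Expanding the determinant multilinearly then yields the words.

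Use induction on $p$. For $p=1$, take the constant $1$. Otherwise take a nonconstant letter function $\pi$. Replacing it by $1+\pi$ if necessary, assume that its level sets $P_0$ and $P_1$ have sizes $p_0\ge p_1$. Use the polynomials for $P_0$, together with $\pi$ times those for $P_1$. The matrix of values is block triangular with nonsingular diagonal blocks. The sum of degrees is at most

$$
\tfrac12p_0\log p_0+\tfrac12p_1\log p_1+p_1\le\tfrac12p\log p,
$$

because the binary entropy of $x\le1/2$ is at least $2x$. This proves the claim.

*Step 2: a telescoping sum.* Call a basis *short* if its total length is minimal. For a word or a basis $\mathcal B$, let $\ell(\mathcal B)$ and $j(\mathcal B)$ be the sums of the exponents of $\gamma$ and $z$ over all its letters. Call a short basis *$h$-optimal* if it minimizes $\ell+hj$ among short bases. Let $j_h^-$ and $j_h^+$ be the smallest and largest values of $j$ on $h$-optimal bases.

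If $\mathcal B$ is $h$-optimal and $\mathcal B'$ is $(h+1)$-optimal, adding the two optimality inequalities gives $j(\mathcal B')\le j(\mathcal B)$. Thus $j_{h+1}^+\le j_h^-$. Every letter has $0\le j\le n-1$, so Step 1 yields

$$
\sum_{h=0}^{w-1}(j_h^+-j_h^-)\le j_0^+\le\frac{n-1}2\,p\log p. \tag{11}
$$

It remains to prove, for each fixed $h$, that

$$
\sum_{b=1}^L\delta_{b,h}\le j_h^+-j_h^-+2p\log p. \tag{12}
$$

*Step 3: functions that respect most collisions.* Introduce variables $s_1,\dots,s_L$, and substitute $z\mapsto\gamma^hz$ and $t_b\mapsto zs_b$ simultaneously. The letter $\gamma^\ell t^az^j$ becomes $\gamma^{\ell+hj}z^{j+|a|}s^a$, where $|a|=\sum_ba_b$. Call $(\ell+hj,\ j+|a|)$ its *type*. A letter is determined by its type and by $a$. The type of a word is the sequence of types of its letters.

For $f\in P$ and a type $\alpha=(\lambda,e)$, let $f_\alpha\in\mathbb F_2[s]$ be the coefficient of $\gamma^\lambda z^e$ after the substitution. When $s_b=1$, the expression substituted for $z$ is $\gamma^h$ times the one substituted for $t_b$. Therefore, for $f,\tilde f\in P$,

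$$
f(\gamma^ht_b)=\tilde f(\gamma^ht_b)\quad\Longrightarrow\quad f_\alpha\equiv\tilde f_\alpha\pmod{s_b-1}\ \text{ for all }\alpha. \tag{13}
$$

For $B\subset\{1,\dots,L\}$, a *$B$-row* of type $(\alpha_1,\dots,\alpha_d)$ is a function on $P$ of the form

$$
R(f)=\prod_{r=1}^d[s_B^{a_r}]f_{\alpha_r},\qquad a_r\in\mathbb N^B. \tag{14}
$$

Here $[s_B^{a_r}]$ extracts a coefficient with respect to the variables indexed by $B$, leaving a polynomial in the other variables. Words are $B$-rows with $B=\{1,\dots,L\}$. By (13), if $b\notin B$ and $f(\gamma^ht_b)=\tilde f(\gamma^ht_b)$, then $s_b-1$ divides $R(f)-R(\tilde f)$.

We claim that every word is an $\mathbb F_2(s)$-linear combination of rows of the same type whose sets $B$ have size at most $2\log p$.

Suppose that a $B$-row $R$, with $B\neq\emptyset$, is not in the span of the $(B\setminus\{b\})$-rows of its type, where $b$ ranges over $B$. Then there are coefficients $\mu_f\in\mathbb F_2(s)$ such that $\sum_f\mu_fR(f)\ne0$, while the same sum vanishes for all those rows. Clear denominators, so that $\mu_f\in\mathbb F_2[s]$. Over the field $\mathbb F_2(s_c:c\notin B)$, form

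$$
F=\sum_{f\in P}\mu_f(s_B^{(0)})\prod_{r=1}^df_{\alpha_r}(s_B^{(r)}),
$$

where $s_B^{(0)}$ denotes the original variables $s_B$.

The coefficient of $\prod_{r\ge1}(s_B^{(r)})^{a_r}$ in $F$ is $\sum_f\mu_fR(f)$, so $F\ne0$. Now identify all copies of one variable $s_b$, and expand in the copies $1,\dots,d$ of the variables in $B\setminus\{b\}$. Each coefficient is the pairing of $\mu$ with a $(B\setminus\{b\})$-row of the same type, and hence is zero. Lemma 3 gives $|B|\le2\log p$.

Any row with a larger set $B$ can therefore be expressed through rows of the same type with smaller sets. The claim follows by induction on $|B|$.

*Step 4: a determinant.* Take an $h$-optimal basis and express its words as in Step 3. By multilinearity, each word can be replaced by a single row of the same type so that the determinant of the matrix of values,

$$
\Phi\in\mathbb F_2[s_1,\dots,s_L],
$$

is nonzero. The sets $B_1,\dots,B_p$ of these rows have size at most $2\log p$.

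Define the *spread* of a nonzero polynomial as the largest minus the smallest total degree of its monomials. Spreads are nonnegative and add under multiplication. We bound the spread of $\Phi$ from both sides.

For the upper bound, expand each row (14) as a sum of words of its type, each multiplied by a monomial in $s$. A letter of type $(\lambda,e)$ has $|a|=e-j$, and the exponents on $B$ are fixed by the row. So the degree of the monomial multiplying a word is a constant, depending only on the row, minus the value of $j$ on that word.

Now expand $\Phi$ multilinearly. Every nonzero term corresponds to a basis $\mathcal B$ whose words have the same types as those of the original basis. The types fix the total length and the value of $\ell+hj$, so $\mathcal B$ is again $h$-optimal. The degree of the term is a constant minus $j(\mathcal B)$. Hence

$$
\operatorname{spread}\Phi\le j_h^+-j_h^-. \tag{15}
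$$

For the lower bound, fix $b$, and let $\rho_b$ be the number of the sets $B_1,\dots,B_p$ that contain $b$. Group the columns, which are indexed by $f\in P$, by the value $f(\gamma^ht_b)$. In each group, subtract one column from the others. This changes $\delta_{b,h}$ columns. By Step 3, their entries are divisible by $s_b-1$ outside $\rho_b$ fixed rows.

Every term of the Leibniz expansion, and hence $\Phi$, is therefore divisible by $(s_b-1)^{\max(\delta_{b,h}-\rho_b,\,0)}$. The factors $s_b-1$ are pairwise coprime and have spread one. Thus

$$
\operatorname{spread}\Phi\ge\sum_b(\delta_{b,h}-\rho_b)\ge\sum_b\delta_{b,h}-2p\log p.
$$

Together with (15), this proves (12). Summing (12) over $h$ and using (11) proves (10). $\square$

### 3.3 Proof of Lemma 1

Put $\kappa=\frac{n-1}2+2w$. Starting at an arbitrary phase, mark $L$ consecutive disjoint blocks of $w+q-1$ phases. Each block contains $w$ complete regressor windows. Let $G$ be the set of the $Lw$ phases at which these windows end. We show that every finite nonempty $P\subset\mathbb R^n$ satisfies

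$$
\sum_{i\in G}\delta_i(P)\le\kappa|P|\log|P|. \tag{16}
$$

Each phase lies in $G$ for exactly $Lw$ of the $M$ starting points. Since $M\kappa/(Lw)=C/2$, averaging (16) over the starting point gives (4).

*An input over $\mathbb K$.* At position $\nu=0,\dots,w+q-2$ of block $b$, give channel $c$ the value

$$
\sum_{r=(c-1)q}^{cq-1}(\gamma^\nu t_b)^r.
$$

Set the samples outside the blocks to zero, and let $\bar x_i\in\mathbb K^n$ be the resulting regressors.

Write $\theta_{c,a}$ for the entry of $\theta\in\mathbb K^n$ belonging to channel $c$ and lag $a$. If the window of phase $i\in G$ begins at position $h$ of block $b$, then $0\le h<w$ and $\bar x_i^T\theta=f_\theta(\gamma^ht_b)$, where

$$
f_\theta(z)=\sum_{c=1}^m\ \sum_{r=(c-1)q}^{cq-1}\Big(\sum_{a=0}^{q-1}\theta_{c,a}\gamma^{(q-1-a)r}\Big)z^r.
$$

This polynomial has degree less than $n$. The map $\theta\mapsto f_\theta$ is injective, since it consists of Vandermonde blocks with distinct nodes $\gamma^r$. Let $\bar\delta_i$ count collisions for $\bar x_i$. Lemma 4 gives

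$$
\sum_{i\in G}\bar\delta_i(Q)\le\kappa|Q|\log|Q|\qquad\text{for every finite nonempty }Q\subset\mathbb K^n. \tag{17}
$$

*Transfer to the real input.* We prove (16) by induction on $p=|P|$. The case $p=1$ is trivial. Let $p\ge2$ and fix $\theta_0\in P$. Consider the following homogeneous linear system in unknown vectors $g(\theta)$, $\theta\in P$:

$$
g(\theta_0)=0,\qquad x_i^T\big(g(\theta)-g(\theta')\big)=0\quad\text{whenever }i\in G\text{ and }x_i^T\theta=x_i^T\theta'. \tag{18}
$$

It has the nonzero real solution $g(\theta)=\theta-\theta_0$. So all its minors of order $np$ vanish. They are integer polynomials in algebraically independent numbers, and hence vanish identically. The same list of equations, with the coefficients $x_i$ replaced by $\bar x_i$, therefore has a nonzero solution $g:P\to\mathbb K^n$. As $g(\theta_0)=0$, this solution is nonconstant.

Let $A_1,\dots,A_d$ be the level sets of $g$, with distinct values $g_1,\dots,g_d$. Each level set is smaller than $P$. For $i\in G$,

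$$
\delta_i(P)-\sum_a\delta_i(A_a)=\sum_a|x_i^TA_a|-|x_i^TP|. \tag{19}
$$

Group the level sets by the value of $\bar x_i^Tg_a$. By the equations for $g$, sets in different groups have disjoint images under $x_i^T$. The contribution of one group to (19) is at most the total size of its level sets with a largest one omitted.

For $1\le\tau\le\max_a|A_a|$, put $Q_\tau=\{g_a:|A_a|\ge\tau\}$. Counting each size $|A_a|$ as the number of $\tau$ with $g_a\in Q_\tau$, we obtain

$$
\delta_i(P)-\sum_a\delta_i(A_a)\le\sum_\tau\bar\delta_i(Q_\tau). \tag{20}
$$

The distribution that gives $g_a$ probability $|A_a|/p$ is the mixture of the uniform distributions on the $Q_\tau$, with weights $|Q_\tau|/p$. Concavity of entropy gives

$$
\sum_\tau|Q_\tau|\log|Q_\tau|\le\sum_a|A_a|\log\frac p{|A_a|}. \tag{21}
$$

Sum (20) over $i\in G$. The induction hypothesis, (17) and (21) yield

$$
\sum_{i\in G}\delta_i(P)\le\kappa\sum_a|A_a|\log|A_a|+\kappa\sum_a|A_a|\log\frac p{|A_a|}=\kappa p\log p.
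$$

This proves (16), and hence Lemma 1. $\square$

## 4 Concluding remarks

Consider noise-free switched FIR systems with distinct subsystems, in which every subsystem is active at every phase and no sample is fitted by two subsystems. For $n\ge2$, the period that a generic input needs in order to be PE for all of them has order $n\log(2S)$. Hidden switching thus multiplies the classical requirement by a factor that is only logarithmic in the number of subsystems.

For a single input, the exact leading constant remains open, with a gap of about a factor of nine for large $n$ and $S$. The results concern uniqueness. They give no bound on noise amplification and no efficient method for solving (2), which is NP-hard for general data [8, 9].
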